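# The Space of Value Functions of a Controlled Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The value functions of a finite Markov decision process form a polytope (Dadashi et al., 2019). We determine its continuous counterpart for uniformly elliptic diffusions on a torus of any dimension, with actions that control both the drift and the noise. Our main result is a stability theorem. The occupancy measure of a policy, even from a single initial state, determines its value function at every state. The dependence is Hölder continuous in the Wasserstein distance, with constants that do not depend on the policy.

It follows that the completed space of policies is homeomorphic to the convex set of occupancy measures, which also classifies the Feller solutions of martingale problems with measurable coefficients. We then show that the space of value functions is exactly the solution set of two viscosity inequalities, and that it is the limit of the polytopes of discretized problems. Finally, we prove that on-policy temporal difference learning with splines converges at a rate that is uniform over all policies.

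## 1. Introduction

Dadashi et al. (2019) studied the map $\pi\mapsto V^\pi$ in a finite Markov decision process (MDP). Its domain is a product of simplices, it is continuous, and its image is a possibly non-convex polytope. They left open what becomes of this picture in the continuous case.

In continuous time, each part of the picture is in doubt once actions affect the noise. Smooth policies do not form a compact set, and the value function is not continuous under weak convergence of policies. Pointwise convergence does not help either. In dimension $d\ge3$, two sequences of smooth, uniformly elliptic coefficients can have the same limit almost everywhere while the corresponding solutions have different limits (Nadirashvili, 1997; Safonov, 1999). A measurable rule for choosing actions therefore need not determine a value function.

We show that the missing information is exactly the occupancy measure. This leads to three results.

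**Stability theorem.** Two policies whose occupancy measures are at Wasserstein distance $\delta$ have value functions within $C\delta^\theta$ of each other at every state. No regularity of the policies enters $C$ or $\theta$.

**The space of policies.** Each feasible point of the occupancy linear program is generated by exactly one Feller control of the diffusion, and that control is a limit of smooth policies.

**The space of value functions.** A function is a value function if and only if it lies between its worst and best Bellman backups in the viscosity sense. The set of such functions is compact and is a 1-Lipschitz retract of the space of continuous functions.

The obstacle to the first result is that value functions obey only a Hölder estimate uniformly over policies. We prove that they nevertheless have a derivative that is better than square integrable *with respect to their own occupancy measure*. This is enough to run the energy argument behind on-policy temporal difference learning.

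## 2. Preliminaries

The state space is $\mathbb T=\mathbb R^d/\mathbb Z^d$ and the action space $\mathcal A$ is a compact metric space. The dynamics are $dX=b(X,a)\,dt+\sqrt{2\Sigma(X,a)}\,dW$, with generator
$$L\varphi(x,a)=\operatorname{tr}\big(\Sigma(x,a)D^2\varphi(x)\big)+b(x,a)\cdot\nabla\varphi(x).$$
We fix $0<\lambda\le1\le\Lambda$ and assume $\lambda I\preceq\Sigma\preceq\Lambda I$ and $|b|\le\Lambda$. Both coefficients are $\Lambda$-Lipschitz on $\mathbb T\times\mathcal A$ and smooth in $x$ for each $a$. The letters $C,c,\alpha,\kappa,\theta$ denote positive constants that depend only on $d,\lambda,\Lambda$ and may change from line to line.

A reward is a function $r\in C(\mathbb T\times\mathcal A)$, and the discount rate is $1$. For a policy $\pi(da\,|\,x)$, we write $L^\pi$ and $r^\pi$ for the averages over actions. A *smooth policy* mixes finitely many actions with weights that are smooth in $x$. Its value function is
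$$V^\pi_r(x)=\mathbb E_x\int_0^\infty e^{-t}r^\pi(X_t)\,dt=(1-L^\pi)^{-1}r^\pi(x).$$

### 2.1 Bellman Inequalities and Generalized Policies

In a finite MDP, the polytope consists of the vectors $V$ such that, at every state,
$$\min_a\,(r+\gamma PV)(s,a)\le V(s)\le\max_a\,(r+\gamma PV)(s,a).$$
Indeed, these inequalities say that some mixture of actions satisfies the Bellman equation (cf. Wang et al., 2022). We use their viscosity form.

**Definition 1 (Bellman Set).** $\mathcal V(r)$ is the set of $u\in C(\mathbb T)$ such that, for every $\varphi\in C^2(\mathbb T)$,
$$u(x)\le\max_a\,(L\varphi+r)(x,a)\quad\text{at each local maximum $x$ of }u-\varphi,\tag{1}$$
$$u(x)\ge\min_a\,(L\varphi+r)(x,a)\quad\text{at each local minimum $x$ of }u-\varphi.\tag{2}$$

**Definition 2 (Generalized Policy).** A generalized policy is a linear map $R:C(\mathbb T\times\mathcal A)\to C(\mathbb T)$ such that $Rr\in\mathcal V(r)$ for every $r$. We call $Rr$ its value function for the reward $r$.

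Every smooth policy gives a generalized policy, namely $r\mapsto V^\pi_r$. In a finite MDP, Definition 2 recovers exactly the stationary policies. The advantages at a state $s$ range over a linear space containing no strictly positive vector, so they are all orthogonal to one probability vector $\pi(\cdot\,|\,s)$.

For diffusions the definition also has a concrete meaning. Given a Borel policy $\pi$, a *Feller diffusion for $\pi$* is a Feller process with continuous paths such that $\varphi(X_t)-\int_0^tL^\pi\varphi(X_s)\,ds$ is a martingale for every smooth $\varphi$ and every initial state.

**Proposition 1.** *The generalized policies are exactly the maps $Rr(x)=\mathbb E_x\int_0^\infty e^{-t}r^\pi(X_t)\,dt$, where $\pi$ is a Borel policy and $X$ is a Feller diffusion for $\pi$.*

### 2.2 Occupancy Measures

Let $\rho$ be any probability measure on $\mathbb T$, possibly a point mass, and write $\rho(f)=\int f\,d\rho$. The *occupancy measure* of $R$ from $\rho$ is defined by $\mu(r)=\rho(Rr)$. It belongs to the compact convex set
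$$\mathcal M_\rho=\big\{\mu\in\mathcal P(\mathbb T\times\mathcal A):\ \mu(\varphi-L\varphi)=\rho(\varphi)\ \text{ for all }\varphi\in C^2(\mathbb T)\big\}.$$
We write $m$ for the state marginal of $\mu$, $\|\cdot\|_m$ for the norm of $L^2(m)$, and $W_1$ for the Wasserstein distance.

Proofs are deferred to the appendix.

## 3. The Space of Value Functions

A standard example from homogenization shows why we compare policies through their occupancy measures.

**Example 1.** Let $d=1$ and $b=0$, with two actions for which $\Sigma=1$ and $\Sigma=4$. Alternate the actions on intervals of equal, vanishing length. The policies converge weakly to the uniform mixture, which has $\Sigma=5/2$. The value functions converge instead to those of the harmonic mean $\Sigma=8/5$. The occupancy measures record this correctly, since they give the two actions limiting weights $4/5$ and $1/5$.

### 3.1 Value Functions and Occupancy Measures

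**Theorem 1 (Stability Theorem).** *Let $R,R'$ be generalized policies, with occupancy measures $\mu,\mu'$ from arbitrary initial distributions. For every Lipschitz reward $r$,*
$$\|Rr-R'r\|_\infty\le C\,\big(\|r\|_\infty+\operatorname{Lip}(r)\big)\,W_1(\mu,\mu')^{\theta}.$$
*In particular, $\mu=\mu'$ implies $R=R'$.*

For instance, an imitator that matches an expert's occupancy measure from one initial state also matches the expert's value from all initial states.

The proof rests on three lemmas. We lift functions and measures periodically to $\mathbb R^d$ and write $|E|$ for Lebesgue measure. The first lemma adapts estimates of Bauman (1984) and Fabes and Stroock (1984).

**Lemma 1.** *Let $\mu\in\mathcal M_\rho$. For every ball $B$ and every Borel set $E\subset B$, we have $0<m(2B)\le Cm(B)$ and*
$$c\Big(\frac{|E|}{|B|}\Big)^{C}\le\frac{m(E)}{m(B)}\le C\Big(\frac{|E|}{|B|}\Big)^{1/d}.$$

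The second lemma is the central estimate. Define the *maximal slope* of $u$ by
$$u^\sharp(x)=\sup_{h>0}\ h^{-1}\operatorname{osc}_{B_h(x)}u .$$

**Lemma 2.** *Let $R$ have occupancy measure $\mu$, and let $u=Rr$ with $\|r\|_\infty\le1$. Then $\int_{\mathbb T}(u^\sharp)^{2+\kappa}\,dm\le C$.*

Thus a value function can be steep only where its own policy spends little time.

For $h=1/n$, let $\mathcal S_h\subset C^2(\mathbb T)$ be the space of periodic tensor-product cubic splines of mesh $h$. With $\beta$ the centred tensor-product cubic B-spline, put
$$u_h(x)=\sum_{k\in\mathbb Z^d}u(hk)\,\beta(x/h-k)\in\mathcal S_h .$$
We have no useful pointwise bound on the Bellman residual of $u_h$. The third lemma bounds it against test functions.

**Lemma 3.** *In the setting of Lemma 2, $u$ is differentiable almost everywhere and*
$$\|\nabla(u-u_h)\|_m+h^{-1}\|u-u_h\|_m+\|u-u_h\|_\infty\le Ch^\theta.\tag{3}$$
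*Moreover, for every $\varphi\in C^2(\mathbb T)$,*
$$\big|\mu\big(\varphi\,(r+Lu_h-u_h)\big)\big|\le Ch^\theta\big(\|\varphi\|_{L^2(\rho)}+\|\nabla\varphi\|_m+h\|D^2\varphi\|_m\big).\tag{4}$$

### 3.2 The Space of Policies

We say that $R_n\to R$ if $R_nr\to Rr$ uniformly for every reward $r$.

**Theorem 2.** *For every $\rho$, taking the occupancy measure is a homeomorphism from the set of generalized policies onto $\mathcal M_\rho$. Smooth policies are dense in the set of generalized policies.*

A single sequence of smooth policies works for all rewards and all initial states at once. The theorem also accounts fully for the non-uniqueness of Feller solutions in the uncontrolled case.

**Corollary 1.** *Let $L_0=\operatorname{tr}(\Sigma_0D^2)+b_0\cdot\nabla$ have Borel coefficients on $\mathbb T$, with $\lambda I\preceq\Sigma_0\preceq\Lambda I$ and $|b_0|\le\Lambda$. Fix $\rho$. The discounted occupancy measure gives a bijection between the Feller diffusions solving the martingale problem for $L_0$ and the probability solutions of $m-L_0^*m=\rho$.*

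*The resolvent $(1-L_0)^{-1}$ of each such diffusion is a strong limit of resolvents of operators with smooth coefficients. These coefficients obey the same bounds and converge to $(\Sigma_0,b_0)$ almost everywhere.*

### 3.3 The Shape of $\mathcal V(r)$

So far $\mathcal V(r)$ is only an outer bound for the set of value functions. In fact the two sets coincide.

**Theorem 3.** *For every reward $r$, the following sets are equal:*

1. *the Bellman set $\mathcal V(r)$;*
2. *$\{Rr: R\text{ is a generalized policy}\}$;*
3. *the uniform closure of $\{V^\pi_r:\pi\text{ is smooth}\}$.*

*More generally, suppose that $\underline u\le\overline u$ are Hölder continuous, $\underline u$ satisfies (1), and $\overline u$ satisfies (2). Then some generalized policy has $\underline u\le Rr\le\overline u$.*

Dadashi et al. (2019) observed bottlenecks in the finite polytope. The last statement of Theorem 3 implies that bottlenecks in $\mathcal V(r)$ never force a detour in the uniform norm.

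**Corollary 2.** *$\mathcal V(r)$ is compact, and there is a 1-Lipschitz retraction of $C(\mathbb T)$ onto it. In particular, it is contractible, and any $u,u'\in\mathcal V(r)$ are joined within $\mathcal V(r)$ by a path of length $\|u-u'\|_\infty$.*

Some noise is needed for Theorem 3.

**Example 2.** Let $d=1$, $\Sigma=0$, $b=a\in[-1,1]$ and $r=\cos2\pi x$. The optimal value function $V^*$ lies in $\mathcal V(r)$, and $V^*-r$ has a positive minimum on $I=[\frac14,\frac34]$. If the drift of a smooth policy vanishes at some $x\in I$, then $V^\pi(x)=r(x)$. Otherwise the trajectory from one endpoint of $I$ must cross $I$. At that endpoint $V^\pi\le e^{-1/2}$, whereas $V^*\ge e^{-1/4}$. Hence $V^*$ is not a uniform limit of value functions of smooth policies.

## 4. Related Work

The finite polytope has been studied further by Wu and De Loera (2022). It has been extended to robust MDPs by Wang et al. (2022) and to partial observability by Anderson and Montúfar (2026). In continuous time, three lines of work are close to ours.

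**Continuity in the policy.** When actions affect only the drift, values are continuous in the weak topology on policies (Borkar, 1989), and smooth policies are near-optimal (Pradhan and Yüksel, 2024). Under Cordes-type restrictions on the ellipticity, limits of operators can be identified through adjoint solutions (Zhikov and Sirazhudinov, 1981). These arguments rely on uniform Sobolev bounds for second derivatives, which are unavailable in our setting.

**Occupancy measures.** Each point of $\mathcal M_\rho$ is realized by some controlled process started from $\rho$ (Bhatt and Borkar, 1996; Kurtz and Stockbridge, 1998). Those results concern existence. Uniqueness of a semigroup with a prescribed invariant measure is known under regularity assumptions on the coefficients (Bogachev et al., 2015). In one dimension, Lowther (2008) proved uniqueness and continuity of suitable strong Markov martingales with given marginals. To our knowledge, neither the uniqueness nor the estimate in Theorem 1 was known for measurable coefficients of arbitrary ellipticity in higher dimensions.

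**Approximation of viscosity solutions.** Jensen (1996) showed that a viscosity solution of a linear equation with measurable coefficients is a limit of classical solutions, with coefficients chosen for that solution. This is the nearest precedent for Theorem 3, in which the coefficients must instead come from a given action set. Krylov (2012) approximates non-convex equations by equations with regular solutions, at the price of a larger ellipticity range. Criens et al. (2026) give control representations of extremal solutions with measurable coefficients.

Our proofs borrow the method of sliding paraboloids (see Savin, 2007), self-improving integrability (Gehring, 1973), the smoothing of Fokker–Planck equations (Figalli, 2008), and convex duality for control (Fleming and Vermes, 1989).

## 5. Algorithms on the Space of Value Functions

We now apply the results to two standard methods. In both cases the guarantee is uniform over policies.

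### 5.1 Temporal Difference Learning

The fixed point of on-policy temporal difference learning with features $\mathcal S_h$ is the function $w\in\mathcal S_h$ satisfying
$$\mu\big(\varphi\,(r+Lw-w)\big)=0\quad\text{for all }\varphi\in\mathcal S_h.\tag{5}$$
The classical error bound (Tsitsiklis and Van Roy, 1997) degenerates as the time step vanishes. Ellipticity can take the place of contraction in such arguments (see Mou, 2026). Lemma 3 lets us use it without assuming any regularity of the policy or its value function.

**Theorem 4.** *For every generalized policy $R$ and every initial distribution, (5) has a unique solution, and*
$$\|w-Rr\|_m+\|\nabla w-\nabla Rr\|_m\le C\|r\|_\infty h^\theta .$$

### 5.2 Discretization

Let $\mathcal A$ be finite, and let $X_n\subset\mathbb T$ be finite sets whose covering radii tend to zero. Let $L_n$ be generators of controlled Markov chains on $X_n$, as in Kushner and Dupuis (2001). Put $V^\pi_{n,r}=(1-L_n^\pi)^{-1}r^\pi$. By uniformization these are the value functions of a finite discounted MDP, so they form a polytope $\mathcal V_n(r)$. We make two assumptions.

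- *Consistency:* $\max_{X_n\times\mathcal A}|L_n\varphi-L\varphi|\to0$ for each smooth $\varphi$.
- *Equicontinuity:* the functions $V^\pi_{n,r}$ with $\|r\|_\infty\le1$ share a modulus of continuity.

For the usual uniformly elliptic finite difference schemes, the second assumption is the discrete Hölder estimate of Kuo and Trudinger (1990).

**Theorem 5.** *The Hausdorff distance in the uniform norm between $\mathcal V_n(r)$ and $\mathcal V(r)|_{X_n}$ tends to zero.*

*Suppose further that $\rho_n\to\rho$ weakly, and that the occupancy measures of policies $\pi_n$ from $\rho_n$ converge weakly to $\mu$. Then $\mu\in\mathcal M_\rho$, and the generalized policy $R$ with occupancy measure $\mu$ satisfies $\max_{X_n}|V^{\pi_n}_{n,r}-Rr|\to0$ for every $r$.*

The policies $\pi_n$ may oscillate arbitrarily at the scale of the grid.

## 6. Discussion and Concluding Remarks

For elliptic diffusions, the map from policies to value functions is again a continuous map on a compact convex set, and its image is again described by two Bellman inequalities at each state. The convex set is now the set of occupancy measures. In a finite MDP where every state is visited, this is only a change of coordinates. For diffusions it supplies information that the action probabilities can lack.

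The results have limits. We work on a torus, so boundaries and unbounded state spaces are not treated. The exponent $\theta$ comes from Krylov–Safonov theory, and we have not tried to optimize it. Example 2 shows that degenerate systems need a different description, and we do not know what happens under hypoellipticity.

## References

- Anderson, R. A. and Montúfar, G. (2026). The value function semi-algebraic set in partially observable Markov decision processes. arXiv:2606.03048.
- Aronszajn, N. and Panitchpakdi, P. (1956). Extension of uniformly continuous transformations and hyperconvex metric spaces. *Pacific J. Math.* 6.
- Barles, G. and Souganidis, P. (1991). Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4.
- Bauman, P. (1984). Positive solutions of elliptic equations in nondivergence form and their adjoints. *Ark. Mat.* 22.
- Bhatt, A. and Borkar, V. (1996). Occupation measures for controlled Markov processes: characterization and optimality. *Ann. Probab.* 24.
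- Bogachev, V., Krylov, N., Röckner, M. and Shaposhnikov, S. (2015). *Fokker–Planck–Kolmogorov Equations.* AMS.
- Borkar, V. (1989). A topology for Markov controls. *Appl. Math. Optim.* 20.
- Caffarelli, L. and Cabré, X. (1995). *Fully Nonlinear Elliptic Equations.* AMS.
- Calderón, A. (1976). Inequalities for the maximal function relative to a metric. *Studia Math.* 57.
- Coifman, R. and Fefferman, C. (1974). Weighted norm inequalities for maximal functions and singular integrals. *Studia Math.* 51.
- Criens, D., Park, H. and Park, J. (2026). Stochastic control representations for extremal solutions of HJB Dirichlet problems with measurable coefficients. arXiv:2611.21092.
- Dadashi, R., Ali Taïga, A., Le Roux, N., Schuurmans, D. and Bellemare, M. G. (2019). The value function polytope in reinforcement learning. *ICML.*
- Ethier, S. and Kurtz, T. (1986). *Markov Processes: Characterization and Convergence.* Wiley.
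- Fabes, E. and Stroock, D. (1984). The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations. *Duke Math. J.* 51.
- Figalli, A. (2008). Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. *J. Funct. Anal.* 254.
- Fleming, W. and Vermes, D. (1989). Convex duality approach to the optimal control of diffusions. *SIAM J. Control Optim.* 27.
- Gehring, F. (1973). The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.* 130.
- Gilbarg, D. and Trudinger, N. (1983). *Elliptic Partial Differential Equations of Second Order.* Springer.
- Jensen, R. (1996). Uniformly elliptic PDEs with bounded, measurable coefficients. *J. Fourier Anal. Appl.* 2.
- Krylov, N. (2012). On the existence of smooth solutions for fully nonlinear elliptic equations with measurable "coefficients" without convexity assumptions. arXiv:1203.1298.
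- Kuo, H.-J. and Trudinger, N. (1990). Linear elliptic difference inequalities with random coefficients. *Math. Comp.* 55.
- Kurtz, T. and Stockbridge, R. (1998). Existence of Markov controls and characterization of optimal Markov controls. *SIAM J. Control Optim.* 36.
- Kushner, H. and Dupuis, P. (2001). *Numerical Methods for Stochastic Control Problems in Continuous Time.* Springer.
- Lowther, G. (2008). Fitting martingales to given marginals. arXiv:0808.2319.
- Mou, W. (2026). Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.
- Nadirashvili, N. (1997). Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators. *Ann. Scuola Norm. Sup. Pisa* 24.
- Pradhan, S. and Yüksel, S. (2024). Near optimality of Lipschitz and smooth policies in controlled diffusions. arXiv:2405.16223.
- Safonov, M. (1988). Classical solution of second-order nonlinear elliptic equations. *Izv. Akad. Nauk SSSR* 52.
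- Safonov, M. (1999). Nonuniqueness for second-order elliptic equations with measurable coefficients. *SIAM J. Math. Anal.* 30.
- Savin, O. (2007). Small perturbation solutions for elliptic equations. *Comm. PDE* 32.
- Tsitsiklis, J. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
- Wang, K., Kumar, N., Zhou, K., Hooi, B., Feng, J. and Mannor, S. (2022). The geometry of robust value functions. *ICML.*
- Wu, Y. and De Loera, J. (2022). Geometric policy iteration for Markov decision processes. *KDD.*
- Zhikov, V. and Sirazhudinov, M. (1981). On G-compactness of a class of nondivergence elliptic operators of second order. *Izv. Akad. Nauk SSSR* 45.

# Appendix

## A. Notation and Cited Results

Set $h_0=1/100$ and $\operatorname{avg}_Bf=m(B)^{-1}\int_Bf\,dm$. Let $Mf(x)=\sup_h\operatorname{avg}_{B_h(x)}|f|$. A *cutoff* for $B_h$ is a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $B_h$, supported in $B_{2h}$, and satisfying $|D^j\psi|\le Ch^{-j}$ for $j\le2$. The Pucci operators $\mathcal P^-(Y)$ and $\mathcal P^+(Y)$ are the minimum and maximum of $\operatorname{tr}(SY)$ over $\lambda I\preceq S\preceq\Lambda I$.

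We use the following standard results.

**(F1)** Let $L_0$ be a linear operator with Hölder coefficients obeying our ellipticity and drift bounds, and let $f$ be Hölder. Then $w-L_0w=f$ has a unique $C^2$ solution on $\mathbb T$, and on a ball with zero boundary values. The solution gains two derivatives on the data in Hölder spaces. On a ball of radius $h\le1$, it satisfies $|w|\le Ch\|f\|_{L^d}$ (Gilbarg and Trudinger, 1983, Chapter 6 and Theorem 9.1).

**(F2)** Let $k>0$, and let $f(x,a)$ be continuous, and Hölder in $x$ uniformly in $a$. Then $kw=\max_a(Lw+f)$ has a solution in $C^2(\mathbb T)$. The same holds with a minimum. This is the Evans–Krylov theorem with Hölder data (Safonov, 1988; Caffarelli and Cabré, 1995, Chapter 8).

**(F3)** Suppose that $v$ is continuous, $|v|\le8$ on $B_4$, and in the viscosity sense
$$\mathcal P^-(D^2v)-\Lambda|\nabla v|\le2,\qquad\mathcal P^+(D^2v)+\Lambda|\nabla v|\ge-2.\tag{6}$$
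Then $\|v\|_{C^\alpha(B_3)}\le C$. Also, for each $s\ge1$, every $x\in B_1$ outside a set of measure $Cs^{-c}$ admits a vector $p$ with
$$|v(y)-v(x)-p\cdot(y-x)|\le s|y-x|^2\quad\text{for all }y\in B_2 .$$
These are the estimates of Krylov–Safonov and Lin (Caffarelli and Cabré, 1995, Proposition 4.10 and Section 7.1). The gradient terms are removed by passing to $e^\tau v(x)$, which satisfies Pucci inequalities without them in $d+1$ variables.

**(F4)** Let $m$ be a doubling measure on $\mathbb R^d$. The following hold, with constants depending only on those in the hypotheses (Coifman and Fefferman, 1974; Calderón, 1976).

- (a) $M$ is bounded on $L^2(m)$.
- (b) The upper bound for $m(E)/m(B)$ in Lemma 1, for all balls, implies the lower bound.
- (c) If $G\ge0$ is locally integrable and $\operatorname{avg}_BG\le C\inf_BG$ for all balls, then $\operatorname{avg}_BG^{1+\kappa}\le C'(\operatorname{avg}_BG)^{1+\kappa}$.

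**Elementary properties.** Constant test functions give $\min r\le u\le\max r$ for $u\in\mathcal V(r)$. If $\|r\|_\infty\le1$, then $u$ satisfies (6). By scaling,
$$\|u\|_{C^\alpha}\le C\|r\|_\infty\quad\text{for all }u\in\mathcal V(r).\tag{7}$$
Conditions (1) and (2) are preserved under uniform limits of $(u,r)$. As usual, it suffices to check them at strict global extrema with smooth test functions. Hence $\mathcal V(r)$ is compact. A diagonal argument over a countable dense set of rewards shows that every sequence of generalized policies has a convergent subsequence.

Testing (1) and (2) with $\varphi$ itself gives
$$R(\varphi-L\varphi)=\varphi\quad\text{for }\varphi\in C^2(\mathbb T),\tag{8}$$
so occupancy measures do lie in $\mathcal M_\rho$. For $\mu\in\mathcal M_\rho$, apply the constraint to $\varphi^2$ and use $L(\varphi^2)=2\varphi L\varphi+2\nabla\varphi\cdot\Sigma\nabla\varphi$. This gives
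$$\mu\big(\varphi(\varphi-L\varphi)\big)\ge\tfrac12\|\varphi\|_m^2+\tfrac12\rho(\varphi^2)+\lambda\|\nabla\varphi\|_m^2.\tag{9}$$

**Smoothing.** Let $\eta_\varepsilon$ be a standard even mollifier, and suppose $\mu\in\mathcal M_\rho$ has a marginal of full support. Put $m_\varepsilon=m*\eta_\varepsilon>0$ and $\rho_\varepsilon=\rho*\eta_\varepsilon$. For $f$ on $\mathbb T\times\mathcal A$, put
$$f^\varepsilon(x)=m_\varepsilon(x)^{-1}\int\eta_\varepsilon(x-y)f(y,a)\,\mu(dy,da).$$
The operator $L^\varepsilon$ with coefficients $\Sigma^\varepsilon,b^\varepsilon$ has smooth coefficients obeying our ellipticity and drift bounds. Testing the constraint with $\varphi*\eta_\varepsilon$ gives
$$m_\varepsilon(\varphi-L^\varepsilon\varphi)=\rho_\varepsilon(\varphi).\tag{10}$$

## B. Supplementary Results

Fix a generalized policy $R$ with occupancy measure $\mu$ from $\rho$. The first lemma constructs one short step of the policy. The second also uses Lemma 1, whose proof in Appendix C does not depend on this section.

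**Lemma 4.** *For $0<t<1$ there is a Markov kernel $K_t$ from $\mathbb T$ to $\mathbb T\times\mathcal A$ with the following properties. Write*
$$\Gamma_t(u,\varphi)(x)=t^{-1}\int\big(u(y)-u(x)\big)\big(\varphi(y)-\varphi(x)\big)\,K_t(x;dy,da).$$
*For $u=Rr$, $\varphi\in C^2(\mathbb T)$ and continuous $f$:*

1. *$K_tu-u=tK_t(u-r)$ and $K_t\varphi-\varphi=tK_tL\varphi$.*
2. *$\mu(f)=(1-t)\,m(K_tf)+t\,\rho(K_tf)$.*
3. *Under $K_t(x;\cdot)$, the second and fourth moments of $\operatorname{dist}(x,y)$ are at most $Ct$ and $Ct^2$.*
4. *$\lim_{t\to0}m(\Gamma_t(u,\varphi))=\mu(\varphi r)-\mu(uL\varphi)-\rho(u\varphi)$.*
5. *$|\Gamma_t(u,\varphi)|\le Cu^\sharp\varphi^\sharp$. Where $u$ is differentiable, $\limsup_{t\to0}|\Gamma_t(u,\varphi)|\le C|\nabla u||\nabla\varphi|$.*

*Proof.* Let $k=1/t-1$ and consider the equation $w=R(f/t-kw)$. Applying (1) and (2) at the extrema of $w$ gives $\min f\le w\le\max f$. In particular $1+kR$ is injective on $C(\mathbb T)$. By (7), $R$ is compact, so $1+kR$ is invertible. The solution
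$$K_tf:=t^{-1}(1+kR)^{-1}Rf$$
therefore defines a Markov kernel.

For $f=tr+(1-t)u$ the solution is $u$. Together with (8), this proves item 1. Integrating the equation against $\rho$ proves item 2.

The function $D(y)=\sum_i\sin^2\pi(y_i-x_i)$ is comparable to $\operatorname{dist}(x,y)^2$. It satisfies $|LD|\le C$ and $|L(D^2)|\le CD$. Applying item 1 to $D$ and then to its square proves item 3.

By item 1,
$$\Gamma_t(u,\varphi)=t^{-1}\big(K_t(u\varphi)-u\varphi\big)-uK_tL\varphi-\varphi K_t(u-r).$$
For $f\in C(\mathbb T)$, item 2 gives
$$t^{-1}m(K_tf-f)=m(K_tf)-\rho(K_tf)\longrightarrow m(f)-\rho(f).\tag{11}$$
For $f\in C(\mathbb T)$ and $f'\in C(\mathbb T\times\mathcal A)$, item 3 shows that $fK_tf'-K_t(ff')\to0$ uniformly. Hence $m(fK_tf')\to\mu(ff')$. Summing the three limits proves item 4.

The first bound in item 5 follows from item 3. At a point of differentiability, for every $\varepsilon>0$ there is $C_{x,\varepsilon}$ with
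$$|u(y)-u(x)|\le(|\nabla u(x)|+\varepsilon)\operatorname{dist}(x,y)+C_{x,\varepsilon}\operatorname{dist}(x,y)^2 .$$
The same holds for $\varphi$. Item 3 and Cauchy–Schwarz give the second bound. ∎

**Lemma 5.** *Let $u=Rr$ with $\|r\|_\infty\le1$. Put $g=\liminf_{n\to\infty}\Gamma_{1/n}(u,u)^{1/2}$ and $\omega(x,h)=h^{-1}\operatorname{osc}_{B_h(x)}u$. For $h\le h_0$ and every $x_0$,*
$$\operatorname{avg}_{B_h(x_0)}g^2\le C\big(1+\omega(x_0,4h)\big)^2,\tag{12}$$
$$\omega(x_0,h)\le\tfrac12\,\omega(x_0,4h)+2+C\operatorname{avg}_{B_{4h}(x_0)}g.\tag{13}$$

*Proof of (12).* All balls are centred at $x_0$. Let $s=h+\operatorname{osc}_{B_{4h}}u$, let $\psi$ be a cutoff for $B_h$, and put
$$F=(u-u(x_0))^2+s^2(2\psi-1).$$
Let $\chi=F_+$ on $B_{4h}$ and $\chi=0$ elsewhere on $\mathbb T$. Then $\chi$ is continuous, supported in $B_{2h}$, positive on $B_h$, and at most $2s^2$.

Where $\chi=0$, we have $K_t\chi-\chi\ge0$. Where $\chi>0$, the kernel puts mass at most $Ct^2h^{-4}$ outside $B_{4h}$. At such points, Lemma 4(1) and $s\ge h$ give
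$$K_t\chi-\chi\ \ge\ K_tF-F-Ct^2h^{-4}\ \ge\ t\,\Gamma_t(u,u)-Cts^2h^{-2}-Ct^2h^{-4}.$$
Divide by $t$ and integrate against $m$. By (11), the left side has limit at most $m(\chi)$. Fatou's lemma yields $\int_{B_h}g^2\,dm\le Cs^2h^{-2}m(B_{2h})$, and doubling gives (12).

*Proof of (13).* We show that if the oscillation does not decay, then $u$ has a large slope on a fixed fraction of the ball.

*Step 1: if a paraboloid with gradient $p$ at $x$ touches $u$ from below at $x$, then $g(x)\ge c|p|$.*

Assume $p\neq0$. Let $\mathbb E$ denote expectation under $K_t(x;\cdot)$, and put $\ell(y)=(2\pi)^{-1}\sum_ip_i\sin2\pi(y_i-x_i)$. Lemma 4(1), applied to $\ell^2$, and Lemma 4(3) give
$$\mathbb E\ell^2\ge(2\lambda|p|^2-o(1))\,t,\qquad\mathbb E\ell^4\le C|p|^4t^2.$$
By Hölder's inequality, $\mathbb E|\ell|\ge(\mathbb E\ell^2)^{3/2}(\mathbb E\ell^4)^{-1/2}\ge c|p|\sqrt t$ for small $t$.

The remainder $\zeta=u-u(x)-\ell$ is bounded below by a constant multiple of $-\operatorname{dist}(x,\cdot)^2$. Also $\mathbb E\zeta=O(t)$ by Lemma 4(1). Hence $\mathbb E|\zeta|=O(t)$, and $\mathbb E|u-u(x)|\ge c|p|\sqrt t-O(t)$. This proves the claim.

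*Step 2: many paraboloids touch with a large gradient.*

We may assume $\omega:=\omega(x_0,h)>\frac12\omega(x_0,4h)+2$. Put
$$v(y)=\frac{u(x_0+hy)-u(x_0)}{h\omega}.$$
Then $v$ satisfies the hypotheses of (F3), and $\operatorname{osc}_{B_1}v=1$. For $y\in B_2$, let
$$w(y)=\min_{|z|\le3}\Big\{v(z)+\tfrac N2|y-z|^2\Big\}.$$
Any minimizer has $|y-z|^2\le32/N$. By (F3), we can fix $N=N(d,\lambda,\Lambda)\ge128$ such that $v-\frac14\le w\le v$ on $B_2$.

The function $\Psi(y)=|y|^2/2-w(y)/N$ is a maximum of affine functions, so it is convex. Where it is differentiable, the minimizer is $z(y)=\nabla\Psi(y)$, and $\nabla w(y)=N(y-z(y))$. In particular, $w$ is $N$-Lipschitz. At $z(y)$, the function $v$ is touched from below by a paraboloid with gradient $\nabla w(y)$.

Choose $y_1,y_2\in B_1$ with $w(y_1)-w(y_2)\ge\frac12$. Then $w(y_1+\xi)-w(y_2+\xi)\ge\frac14$ whenever $|\xi|\le1/(8N)$. Integrating along these segments gives $\int_{B_2}|\nabla w|\ge c$. Since $|\nabla w|\le N$, the set $E=\{y\in B_2:|\nabla w(y)|\ge c\}$ has $|E|\ge c$ for a suitable $c$.

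*Step 3: the contact set $z(E)$ has measure at least $c$.*

By Alexandrov's theorem, $w$ has a second-order expansion at almost every $y$. Fix such a $y$, a unit vector $e$, and $k>0$. Write $z=z(y)$. For small $\xi$,
$$v(z+\xi)\ge w\big(y+k(e\cdot\xi)e\big)-\tfrac N2\big|y+k(e\cdot\xi)e-z-\xi\big|^2,$$
with equality at $\xi=0$. There the right side has gradient $N(y-z)$. Its Hessian has eigenvalue $k^2\partial_{ee}w(y)-N(k-1)^2$ on $e$, and eigenvalue $-N$ on $e^\perp$. The first inequality in (6) therefore gives
$$k^2\partial_{ee}w(y)-N(k-1)^2\le C_1N,\qquad C_1=(\Lambda d+2)/\lambda .$$
Taking $k=C_1+1$ gives $\partial_{ee}w\le N(1-1/k)$. Thus $D^2\Psi\succeq I/k$ almost everywhere.

The singular part of the Hessian of a convex function is nonnegative, so $\Psi-|y|^2/(2k)$ is convex. It follows that $|z(y)-z(y')|\ge|y-y'|/k$. Hence $z(E)$ has outer measure at least $k^{-d}|E|$.

By Step 1, $g\ge c\omega$ on $x_0+h\,z(E)\subset B_{4h}(x_0)$. The lower bound in Lemma 1 now gives $\operatorname{avg}_{B_{4h}(x_0)}g\ge c\omega$. ∎

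## C. Proofs

### Proof of Lemma 1

*Doubling.* Let $h\le h_0$ and centre the balls at $0$. Put $q=(1-|x|^2/(9h^2))_+$. For an integer $p\ge3$, differentiation gives
$$L(q^p)-q^p\ge h^{-2}q^{p-2}\big(c\,p(p-1)|x|^2h^{-2}-Cp\big).$$
Fix $p=p(d,\lambda,\Lambda)$ large. The right side is then nonnegative outside $B_h$, at least $ch^{-2}$ on $B_{2h}\setminus B_h$, and at least $-Ch^{-2}$ on $B_h$. The integral of the left side against $\mu$ is $-\rho(q^p)\le0$. Hence $m(B_{2h})\le Cm(B_h)$.

By chaining, every ball of radius $h_0$ has mass at least $c$. Therefore
$$m(B_h)\ge ch^C\quad\text{for }h\le1.\tag{14}$$

*Upper bound.* Let $f\ge0$ be smooth, nonzero and supported in $B_h$. Solve $w-L^\varepsilon w=f$ on $B_{4h}$ with zero boundary values. By (F1), $0\le w<N:=Ch\|f\|_{L^d}$. Let $\psi$ be a cutoff for $B_h$, and put
$$\chi=(N\psi-w)_+,\qquad G=N|\psi-L^\varepsilon\psi|.$$
We extend $\chi$ by zero, and note that it is positive on $B_h$. Solve $z-L^\varepsilon z=G-f$ on $\mathbb T$.

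We claim that $z\ge\chi$. Otherwise $\chi-z$ has a positive maximum at some point $x$. There are two cases.

- If $\chi(x)>0$, then $N\psi-w-z$ has a positive local maximum at $x$. This contradicts $(1-L^\varepsilon)(N\psi-w-z)\le0$.
- If $\chi(x)=0$, then $f(x)=0$ and $z$ has a negative minimum at $x$. This contradicts $(1-L^\varepsilon)z(x)=G(x)\ge0$.

So $z\ge0$, and (10) gives $m_\varepsilon(f)\le m_\varepsilon(G)$. Letting $\varepsilon\to0$,
$$m(f)\le Ch^{-1}\|f\|_{L^d}\,m(B_{3h}).$$
Approximate indicators of open sets from below, then use outer regularity and doubling. This proves the upper bound for $h\le h_0$.

Both estimates extend to larger balls by covering them with balls of radius $h_0$. The lower bound follows from (F4b). ∎

### Proof of Lemma 2

Let $B=B_H(x_0)$ with $H\le h_0/5$, and put $T=1+\sup_{h\ge H}\omega(x_0,h)$. For $x\in B$ and $h\ge H$, each of $B_h(x)$ and $B_h(x_0)$ is contained in the double of the other. Hence
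$$\omega(x,h)\le2T\quad\text{and}\quad T\le2\big(1+u^\sharp(x)\big).$$
For $h<H$, iterate (13) at $x$ until the radius first reaches $H$. All balls used lie in $5B$. Summing the geometric series gives
$$u^\sharp(x)\le CT+C\,M(g\mathbf 1_{5B})(x)\quad\text{for }x\in B.$$
By (12), $\operatorname{avg}_{5B}g^2\le CT^2$. Put $G=(1+u^\sharp)^2$. Then (F4a) and doubling give
$$\operatorname{avg}_BG\le CT^2\le C\inf_BG .$$
For $H=h_0/5$ we have $T\le C$, so $\int_{\mathbb T}G\,dm\le C$. Since $G\ge1$ is periodic, the bound $\operatorname{avg}_BG\le C\inf_BG$ extends to all larger balls. Apply (F4c) to a ball containing a period cell. ∎

### Proof of Lemma 3

The operation $u\mapsto u_h$ is local and reproduces affine functions. For every affine $\ell$ and $0\le j\le3$ (almost everywhere if $j=3$), it follows that
$$|D^j(u_h-\ell)(x)|\le Ch^{-j}\sup_{B_{Ch}(x)}|u-\ell|.\tag{15}$$
By (F3), $u$ is differentiable almost everywhere, and hence $m$-almost everywhere by Lemma 1.

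Put $v=u-u_h$. Taking $\ell\equiv u(x)$ in (15) gives $|\nabla v|+h^{-1}|v|\le Cu^\sharp$. By Lemma 2, this proves (3) when $h$ is bounded below.

For small $h$, apply (F3) with $s=h^{-1/2}$ and let $\ell$ be the tangent function at $x$. Then $|\nabla v|+h^{-1}|v|\le Ch^{1/2}$ outside a set $E\subset\mathbb T$ with $|E|\le Ch^c$. Lemma 1 gives $m(E)\le Ch^c$. By Lemma 2 and Hölder's inequality,
$$\int_E(u^\sharp)^2\,dm\le C\,m(E)^{\kappa/(2+\kappa)}\le Ch^c .$$
Finally, $\|v\|_\infty\le Ch^\alpha$ by (7). This proves (3).

Let $e=r+Lu_h-u_h$. By (8), $Re=v$. Lemma 4(4) gives
$$\mu(\varphi e)=\mu(vL\varphi)+\rho(v\varphi)+\lim_{t\to0}m\big(\Gamma_t(v,\varphi)\big).$$
Since $v^\sharp\in L^2(m)$, Lemma 4(5) and the reverse Fatou lemma bound the absolute value of the last term by $C\|\nabla v\|_m\|\nabla\varphi\|_m$. The first two terms are bounded by
$$C\|v\|_m\big(\|D^2\varphi\|_m+\|\nabla\varphi\|_m\big)+\|v\|_\infty\|\varphi\|_{L^2(\rho)}.$$
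Now (3) gives (4). ∎

### Proof of Theorem 1

Normalize so that $\|r\|_\infty+\operatorname{Lip}(r)\le1$. Put $u=Rr$, $u'=R'r$ and $\delta=W_1(\mu,\mu')$. We may assume $\delta\le1$. Take $h=1/n$ with $\delta\le h^4$, and define
$$\varphi=u_h-u'_h,\qquad e=r+Lu_h-u_h,\qquad e'=r+Lu'_h-u'_h .$$

By (15), the function $|\nabla u_h|^2+h^2|D^2u_h|^2$ is at most $C(u^\sharp)^2$ and is $Ch^{-3}$-Lipschitz. Its integral against $m$ is at most $C$ by Lemma 2. Its integral against $m'$ is therefore at most $C+C\delta h^{-3}\le C$. The same argument applies to $u'_h$. So the bracket in (4) is at most $C$ for this $\varphi$, under both policies.

We have $\varphi-L\varphi=e'-e$, and $\varphi e'$ is $Ch^{-3}$-Lipschitz on $\mathbb T\times\mathcal A$. By (9) and (4),
$$\tfrac12\|\varphi\|_m^2\le|\mu(\varphi e)|+|\mu'(\varphi e')|+|(\mu-\mu')(\varphi e')|\le Ch^\theta+C\delta h^{-3}.$$
Together with (3), this gives $\|u-u'\|_m^2\le Ch^c$.

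Let $D=\|u-u'\|_\infty$. By (7), $|u-u'|\ge D/2$ on a ball of radius $cD^{1/\alpha}$. By (14), $cD^C\le\|u-u'\|_m^2\le Ch^c$. If $\delta>0$, choose $h\in[\delta^{1/4},2\delta^{1/4}]$. If $\delta=0$, let $h\to0$.

The last assertion follows because Lipschitz rewards are dense and $R,R'$ have norm $1$. ∎

### Proof of Theorem 2

*Surjectivity.* Given $\mu\in\mathcal M_\rho$, define $R_\varepsilon r=(1-L^\varepsilon)^{-1}r^\varepsilon$. These maps have norm $1$ and obey (7) by (F3). Along a subsequence they converge to a linear map $R$.

Suppose $Rr-\varphi$ has a strict global maximum at $x$. Then $R_\varepsilon r-\varphi$ has maxima at points $x_\varepsilon\to x$, and
$$R_\varepsilon r(x_\varepsilon)\le(L^\varepsilon\varphi+r^\varepsilon)(x_\varepsilon)\le\max_a\,(L\varphi+r)(x,a)+o(1).$$
This proves (1), and (2) is symmetric. So $R$ is a generalized policy. By (10), $\rho_\varepsilon(R_\varepsilon r)=m_\varepsilon(r^\varepsilon)=\mu(r)$. Hence $R$ has occupancy measure $\mu$.

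The occupancy map is continuous by definition. Theorem 1 shows that it is injective and that its inverse is continuous.

*Density.* The statement does not involve $\rho$, so take $\rho$ uniform. The marginal $m$ of a smooth policy solves $m-(L^\pi)^*m=1$, so it has a smooth density. The density is positive, because at a zero it would have a minimum and the left side would be nonpositive.

A convex combination of two such occupancy measures therefore has the form $m(x)\pi(da\,|\,x)\,dx$ with $\pi$ smooth. Testing the constraint with $V^\pi_r$, for Lipschitz $r$, shows that it is the occupancy measure of $\pi$. Thus the closure $\mathcal K$ of the set of occupancy measures of smooth policies is convex.

Let $r$ be Lipschitz, and solve $w=\max_a(Lw+r)$ by (F2). Every $\mu\in\mathcal M_\rho$ has $\mu(r)\le\mu(w-Lw)=\rho(w)$. For $\varepsilon>0$, a partition of unity gives a smooth policy with $w\le L^\pi w+r^\pi+\varepsilon$. The maximum principle then gives $V^\pi_r\ge w-\varepsilon$.

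So $\mathcal K$ and $\mathcal M_\rho$ have the same support function, and they coincide by the separation theorem. Density now follows from the homeomorphism. ∎

### Proof of Proposition 1

Let $X$ be a Feller diffusion for $\pi$, and define $R$ by the stated formula. For each $x$, the functional $r\mapsto Rr(x)$ lies in $\mathcal M_{\delta_x}$. By Lemma 1, the expected discounted time spent in a set $E$ is at most $C|E|^{1/d}$, uniformly in $x$. Lusin's theorem and the Feller property then show that $u=Rr$ is continuous.

Suppose $\varphi$ is smooth and $u\le\varphi$, with equality at $x$. The Markov property and the martingale problem give
$$0\le\mathbb E_x\int_0^te^{-s}\,(L^\pi\varphi-\varphi+r^\pi)(X_s)\,ds .$$
Bound the integrand by its maximum over actions, divide by $t$, and let $t\to0$. This proves (1), and (2) is symmetric.

Conversely, let $R$ be a generalized policy. By (1) and (2), it is injective on $C(\mathbb T)$, and the operator $\mathcal G:Rf\mapsto Rf-f$ satisfies the positive maximum principle. Its domain is dense, since it contains $K_tf$ and $K_tf\to f$. Moreover, $1-\mathcal G$ is onto and $\mathcal G1=0$. By the Hille–Yosida theorem, these properties give a Feller process $X$ with
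$$Rf(x)=\mathbb E_x\int_0^\infty e^{-t}f(X_t)\,dt\quad\text{for }f\in C(\mathbb T)$$
(Ethier and Kurtz, 1986, Section 4.2).

Take any occupancy measure of $R$ and disintegrate it as $\mu=m(dx)\pi(da\,|\,x)$. The proof of Lemma 4 shows that $m(fK_tr)\to m(fr^\pi)$ for continuous $f$. Thus $K_tr\to r^\pi$ weakly-$*$ in $L^\infty(m)$.

By Lemma 1, the state occupancy measure from any point $x$ is absolutely continuous with respect to $m$. The formula for $K_t$ also gives $RK_tr=K_tRr\to Rr$. Therefore
$$Rr(x)=\mathbb E_x\int_0^\infty e^{-t}r^\pi(X_t)\,dt .$$
For $r=\varphi-L\varphi$, this identity, (8) and the Markov property show that $X$ solves the martingale problem. The test functions in Lemma 4(3) then give $\mathbb E\operatorname{dist}(X_s,X_t)^4\le C|t-s|^2$. Kolmogorov's criterion gives continuous paths. ∎

### Proof of Corollary 1

Let $\mathcal A$ be the set of all pairs $(\Sigma,b)$ obeying the bounds, and let $\pi$ choose $(\Sigma_0(x),b_0(x))$ at $x$. A probability measure $m$ solves $m-L_0^*m=\rho$ if and only if $m(dx)\pi(da\,|\,x)\in\mathcal M_\rho$. Theorem 2 and the proof of Proposition 1 give a Feller diffusion for $\pi$ with this occupancy measure. By Theorem 1 its resolvent, and hence its law, is unique.

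By the same uniqueness, the whole family $R_\varepsilon$ in the proof of Theorem 2 converges. For $f\in C(\mathbb T)$ we have $f^\varepsilon\to f$ uniformly, so $(1-L^\varepsilon)^{-1}f\to Rf$. By Lemma 1, $m$ has an almost everywhere positive density. Lebesgue's differentiation theorem gives $(\Sigma^\varepsilon,b^\varepsilon)\to(\Sigma_0,b_0)$ almost everywhere. ∎

### Proof of Theorem 3

It suffices to find, for each $\varepsilon>0$, a smooth policy with
$$\underline u-6\varepsilon\le V^\pi_r\le\overline u+6\varepsilon.$$
Compactness of the set of generalized policies then gives the last assertion. The choice $\underline u=\overline u\in\mathcal V(r)$, which (7) allows, gives the equality of the three sets.

Replace $r$ by a Lipschitz reward that is smooth in $x$ and within $\varepsilon$ of it. Replace $\underline u,\overline u$ by $\underline u-\varepsilon,\overline u+\varepsilon$. The hypotheses still hold, and it remains to achieve error $4\varepsilon$.

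*Step 1: classical barriers.* By (F2), solve
$$(1+k)w=\max_a\,(Lw+r)+k\underline u .$$
Condition (1) at a maximum of $\underline u-w$ gives $(1+k)(\underline u-w)\le0$. Hence $w\ge\underline u$, and so $w\le\max_a(Lw+r)$.

Take a smooth $f$ with $\underline u\le f\le\underline u+\varepsilon/2$. At a maximum of $w-f$,
$$(1+k)(w-f)\le\|Lf+r-f\|_\infty .$$
So $w\le\underline u+\varepsilon$ for large $k$. Call this function $\underline w$. A partition of unity gives a smooth policy $\pi_+$ with
$$\underline w\le L^{\pi_+}\underline w+r^{\pi_+}+\varepsilon.$$
Symmetrically, there are $\overline w\in C^2$ with $|\overline w-\overline u|\le\varepsilon$ and a smooth policy $\pi_-$ with $\overline w\ge L^{\pi_-}\overline w+r^{\pi_-}-\varepsilon$.

*Step 2: feedback on the value.* Let $\sigma:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-\varepsilon]$ and to $1$ on $[\varepsilon,\infty)$. Define
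$$\pi_v=\big(1-\sigma(v-f)\big)\,\pi_++\sigma(v-f)\,\pi_- .$$
By (F1) and (F3), the map $v\mapsto(1-L^{\pi_v})^{-1}r^{\pi_v}$ sends a suitable closed ball of $C^\alpha$ into itself. This ball is compact and convex in $C(\mathbb T)$.

The map is continuous in the uniform norm. Indeed, if $v_n\to v$, the $C^2$ solution for $\pi_v$ solves the equation for $\pi_{v_n}$ up to a uniformly vanishing error, and the maximum principle applies. Schauder's theorem gives a fixed point $v$. Repeated use of (F1) shows that $v$, and hence $\pi_v$, is smooth.

Consider a maximum point of $v-\overline w$. If $v<f+\varepsilon$ there, then $v-\overline w\le3\varepsilon$. Otherwise $\pi_v=\pi_-$ there, and
$$v-\overline w\le L^{\pi_-}(v-\overline w)+\varepsilon\le\varepsilon .$$
Thus $v\le\overline u+4\varepsilon$. The same argument at a maximum of $\underline w-v$ gives $v\ge\underline u-4\varepsilon$. ∎

### Proof of Corollary 2

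Compactness was shown in Appendix A. Take finitely many $u_i\in\mathcal V(r)$ and $s_i\ge0$ with $\|u_i-u_j\|_\infty\le s_i+s_j$. Put
$$\underline u=\max_i\,(u_i-s_i),\qquad\overline u=\min_i\,(u_i+s_i).$$
These functions satisfy the hypotheses of Theorem 3. So some $u\in\mathcal V(r)$ has $\|u-u_i\|_\infty\le s_i$ for all $i$. By compactness, the same holds for infinite families.

This says that $\mathcal V(r)$ is hyperconvex. A hyperconvex space is a 1-Lipschitz retract of every metric space containing it (Aronszajn and Panitchpakdi, 1956). Retracting line segments gives the remaining claims. ∎

### Proof of Theorem 4

Existence and uniqueness follow from (9), since $m$ has full support.

On each grid cell, the derivatives of $\varphi\in\mathcal S_h$ are polynomials of bounded degree. The modulus of such a polynomial is at least half its maximum on a subcube of side $ch$. Doubling and Markov's inequality for polynomials therefore give $h\|D^2\varphi\|_m\le C\|\nabla\varphi\|_m$.

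Assume $\|r\|_\infty\le1$, and take $u=Rr$ and $\varphi=w-u_h$. By (9), (5) and (4),
$$\tfrac12\|\varphi\|_m^2+\tfrac12\rho(\varphi^2)+\lambda\|\nabla\varphi\|_m^2\le\mu\big(\varphi(r+Lu_h-u_h)\big)\le Ch^\theta\big(\|\varphi\|_{L^2(\rho)}+\|\nabla\varphi\|_m\big).$$
Hence $\|\varphi\|_m+\|\nabla\varphi\|_m\le Ch^\theta$. Combine this with (3). ∎

### Proof of Theorem 5

Take any sequence of policies $\pi_n$. By equicontinuity and a diagonal argument, there are a subsequence and a linear map $R$ into $C(\mathbb T)$ with $\max_{X_n}|V^{\pi_n}_{n,r}-Rr|\to0$ for all $r$.

We check that $R$ is a generalized policy by the argument of Barles and Souganidis (1991). Suppose $Rr-\varphi$ has a strict global maximum at $x$, with $\varphi$ smooth. Then $V^{\pi_n}_{n,r}-\varphi$ has maxima at points $x_n\to x$. Since jump rates are nonnegative,
$$V^{\pi_n}_{n,r}(x_n)\le\max_a\,(L_n\varphi+r)(x_n,a).$$
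Consistency gives (1), and (2) is symmetric.

Every subsequential limit of points of $\mathcal V_n(r)$ therefore lies in $\mathcal V(r)$. This is one half of the Hausdorff convergence. For the other half, compactness and Theorem 3 give a finite $\varepsilon$-net of $\mathcal V(r)$ made of value functions of smooth policies. For each of these policies, consistency and the discrete maximum principle give $\max_{X_n}|V^\pi_{n,r}-V^\pi_r|\to0$. This holds first for smooth $r$, and then for all $r$ by approximation.

Finally, if the occupancy measures converge to $\mu$, every subsequential limit $R$ has occupancy measure $\mu$ from $\rho$. By Theorem 1 there is only one such $R$, so the whole sequence converges. ∎
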